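# A SHORT MARTINGALE PROOF OF THE ORACLE INEQUALITY FOR CENSORED LIFETIMES WITH UNKNOWN SAMPLING BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel, Comte and Guilloux proved an oracle inequality for penalized trigonometric estimators of the hazard rate and the density of lifetimes subject to right-censoring and unknown sampling bias. We give a short self-contained proof in their setting: on the estimation interval $[0,1]$, the density is bounded, and the bias function and the survival functions of the lifetime and the censoring time are bounded away from zero. The data-driven penalty, computed on this interval, is a multiple of a quadratic variation. Integration by parts and one elementary moment bound then replace the empirical process inequalities, for both estimators at once. The argument also removes the logarithmic remainder, allows dimensions of order $n$ instead of $\sqrt n$, and works for every penalty constant $\kappa>1$.

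AMS Classification: 62G07; 62N01; 60G44.

**Keywords.** Adaptive estimation. Biased data. Right-censoring. Counting process. Quadratic variation. Oracle inequality.

## 1. Introduction

This paper concerns the estimation of the density $f$ and the hazard rate $\lambda$ of a lifetime from $n$ observations that are both censored and selected with an unknown bias. The selection is described by a Lexis diagram, as in Keiding (1990), Lund (2000) and Guilloux (2006). In this model, Brunel, Comte & Guilloux (2008), hereafter BCG, define penalized projection estimators of $f$ and $\lambda$. Their main result, Theorem 3.1 in the numbering of their preprint, which we follow, bounds the mean integrated squared error (MISE) by a multiple of the best compromise between squared bias and variance, plus a term of order $\sqrt{\ln n}/n$.

Their proof replaces the random weights of the estimators by deterministic limits. The resulting empirical process is controlled by the inequality of Talagrand (1996). The replacement errors require three more exponential inequalities, due to Massart (1990), Baraud (2002) and Guilloux (2006). The passage from a deterministic penalty to the data-driven one is a further argument, taken from Brunel & Comte (2005).

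Here we keep the random weights. They are predictable, so each estimated coefficient is a coefficient of a function close to the target, plus a martingale. The sum of the squares of these martingales is a quadratic variation plus another martingale. The quadratic variation is compared with the data-driven penalty path by path, and a sixth moment suffices for the remaining martingale. No supremum of an empirical process, Gram matrix or deterministic penalty occurs. The only exponential inequality used is Hoeffding's bound for a binomial variable.

The ingredients have a long history. The martingale approach is due to Aalen (1978), and the identity used for the product-limit estimator is that of Gill (1980); see Andersen *et al.* (1993), who also treat delayed entry. Ramlau-Hansen (1983) and Patil & Wood (2004) analyse kernel and wavelet intensity estimators in this way. Splitting a squared error into a diagonal part and a martingale is familiar from Hall (1984), Houdré & Reynaud-Bouret (2003) and Le Guével (2021). Our moment bound is a weak form of the Burkholder–Rosenthal inequality (Burkholder (1973)), and we include its classical proof by change of variables. Polynomial moments are known to suffice for small collections of regression models (Li (1987), Baraud (2000)). The condition $\kappa>1$ is that of Birgé & Massart (2001) in the Gaussian case, and our comparison of nested estimators is in the style of Lepskii (1990).

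The closest works on model selection with martingales are Reynaud-Bouret (2006) and Comte, Gaïffas & Guilloux (2011). Both study other estimators, defined through a random scalar product. The first relies on concentration inequalities for counting processes. The second relies on chaining and a comparison of norms, with a penalty involving the supremum of the unknown intensity. Efromovich (2021) gives other adaptive estimators for truncated and censored data. Our contribution is to show that the classical tools above are enough for the estimators and penalties of BCG.

Section 2 recalls the model. Section 3 defines the estimators, states the MISE bound and compares it with the statement in BCG. All proofs are in Section 4.

## 2. The model with bias and censoring

### 2.1. The sampling scheme.

Let $F$ be the distribution function of the lifetime, $\bar F=1-F$ and $\lambda=f/\bar F$. Births occur with intensity $\varphi$. Given a Borel set $\mathcal S$ of the Lexis diagram, a person born at time $s$ enters the study, if still alive, at age
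$$a_{\mathcal S}(s)=\inf\{y\ge0:(s+y,y)\in\mathcal S\},\qquad \inf\emptyset=\infty .$$
The birth dates and lifetimes $(\sigma_i,X_i)$, $1\le i\le n$, of the sampled individuals are i.i.d. with density $\mu_{\mathcal S}^{-1}\varphi(s)f(x)\mathbb 1_{\{a_{\mathcal S}(s)\le x\}}$, where $\mu_{\mathcal S}$ is the normalizing constant. Thus $X_i$ has density $wf/\mu_{\mathcal S}$, with the unknown bias function
$$w(x)=\int\mathbb 1_{\{a_{\mathcal S}(s)\le x\}}\varphi(s)\,ds .$$
The censoring times $C_i\geq0$ are i.i.d. with distribution function $H$, and independent of these pairs. One observes
$$T_i=a_{\mathcal S}(\sigma_i),\qquad Z_i=X_i\wedge(T_i+C_i),\qquad \delta_i=\mathbb 1_{\{X_i\le T_i+C_i\}} .$$

### 2.2. The counting processes.

The number of observed deaths, the number at risk and the product-limit estimator of $\bar F$ are
$$D(x)=\sum_{i=1}^n\delta_i\mathbb 1_{\{Z_i\le x\}},\qquad O(x)=\sum_{i=1}^n\mathbb 1_{\{T_i\le x\le Z_i\}},\qquad G(x)=\prod_{i:Z_i\le x}\Big(1-\frac{\delta_i}{O(Z_i)+n\epsilon_n}\Big),$$
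where $\epsilon_n\ge0$ is deterministic. In the notation of BCG, $O/n=\Phi_n$ and $G=1-\hat F_n$. Since the $X_i$ have a density, almost surely all jumps of $D$ have size one, and a fixed age is almost surely not a jump. Put
$$M(x)=D(x)-\int_0^xO(u)\lambda(u)\,du .$$
All integrals against $D$ and $M$ are pathwise Stieltjes integrals. A subscript "$-$" denotes a left limit.

Let $\mathcal F_x$ be generated by all the $T_i$, all the $C_i$ and the events $\{X_i\le u\}$, $u\le x$. The process $O$ is predictable for this filtration, because its $i$th term is the product of $\mathbb 1_{\{T_i\le x\le T_i+C_i\}}$, known at time $0$, and the left-continuous adapted process $\mathbb 1_{\{x\le X_i\}}$. The left-continuous adapted process $G_-$ is predictable as well.

## 3. Estimation procedure

### 3.1. Assumptions.

As in BCG, estimation takes place on $A=[0,1]$. We assume
$$F(1)<1,\qquad H(1)<1,\qquad w(0)>0,\qquad f\le f_1<\infty\ \text{ on }A. \tag{1}$$
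These conditions are contained in those of their Section 3.1 and Theorem 3.1. They imply
$$\lambda\le L:=\frac{f_1}{\bar F(1)}\ \text{ on }A,\qquad \theta:=\mathbb P(T_1=0,\,X_1>1,\,C_1>1)=\frac{w(0)\bar F(1)(1-H(1))}{\mu_{\mathcal S}}>0 .$$
The candidate dimensions form a nonempty deterministic set $\mathcal M_n$ of positive integers. We assume that, for some constant $c$,
$$N_n:=\max\mathcal M_n\le cn,\qquad \epsilon_n\le c/\sqrt n. \tag{2}$$
BCG take $N_n=O(\sqrt n)$ and $\sqrt n\,\epsilon_n\to0$.

Throughout, $g$ denotes the restriction to $A$ of either $\lambda$ or $f$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(A)$, and $|Y|_p=(\mathbb E|Y|^p)^{1/p}$ for a random variable $Y$. The symbol $\lesssim$ hides a factor depending only on $f_1$, $\bar F(1)$, $\theta$, $\int_0^1g$, $c$, the penalty constant $\kappa$ and, when present, $p$.

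### 3.2. The projection spaces.

Let $\psi_0=1$, $\psi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$ and $\psi_{2j}(x)=\sqrt2\cos(2\pi jx)$. Let $S_m$ be the span of $\psi_0,\dots,\psi_{m-1}$, and let $t_m$ denote the orthogonal projection of $t\in\mathbb L^2(A)$ on $S_m$. On $A^2$, the kernel $\Pi_k(x,u)=\sum_{j<k}\psi_j(x)\psi_j(u)$ satisfies
$$\int_0^1\Pi_k(x,u)^2du=\Pi_k(x,x)\le k+1,\qquad |\Pi_k(x,u)|\le k+1 . \tag{3}$$
This follows from orthonormality, $\sin^2+\cos^2=1$ and the Cauchy–Schwarz inequality.

### 3.3. The estimators.

Define the weights
$$\omega_i=\frac{\delta_i\mathbb 1_{\{Z_i\in A\}}}{O(Z_i)/n}\quad\text{if }g=\lambda,\qquad\qquad \omega_i=\frac{\delta_i\mathbb 1_{\{Z_i\in A\}}\,G(Z_i)}{O(Z_i)/n}\quad\text{if }g=f .$$
The estimator $\hat g_m$ of BCG minimizes the contrast $\|t\|^2-\frac2n\sum_i\omega_it(Z_i)$ over $S_m$. Hence
$$\hat g_m=\sum_{j<m}\hat a_j\psi_j,\qquad \hat a_j=\frac1n\sum_{i=1}^n\omega_i\psi_j(Z_i),$$
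and the minimal contrast is $-\|\hat g_m\|^2$. The selected dimension is
$$\hat m\in\arg\min_{m\in\mathcal M_n}\big\{-\|\hat g_m\|^2+\mathrm{pen}(m)\big\},\qquad \mathrm{pen}(m)=\kappa\Big(\frac1n\sum_{i=1}^n\omega_i^2\Big)\frac mn . \tag{4}$$

To treat both cases together, put $Q=1/(O\vee1)$, $\tilde Q=1/((O\vee1)+n\epsilon_n)$ and
$$K=Q\quad\text{if }g=\lambda,\qquad\qquad K=G_-(1-\tilde Q)\,Q\quad\text{if }g=f .$$
In both cases $K$ is predictable and $0\le K\le Q\le1$. At an observed death $Z_i\in A$ we have $O\ge1$ and $G=G_-(1-\tilde Q)$, so $K(Z_i)=\omega_i/n$. Therefore
$$\hat a_j=\int_0^1\psi_jK\,dD,\qquad \mathrm{pen}(m)=\kappa mV,\quad\text{where }V=\int_0^1K^2\,dD. \tag{5}$$
Note that $V$ is the quadratic variation of $\int K\,dM$ on $A$. The next lemma contains all the probabilistic tools we need.

**Lemma 3.1.** *Assume (1). Let $p\ge2$ be an even integer, $\xi$ a bounded predictable process on $A$, and $x\in A$.*

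*1) $\mathbb E\int_0^x\xi\,dD=\mathbb E\int_0^x\xi\,O\lambda\,du$.*

*2) $|Q(x)|_p\lesssim1/n$.*

*3) If $b$ is a bounded deterministic Borel function with $|\xi(u)|_p\le b(u)$ on $A$, then*
$$\Big|\int_0^x\xi\,dM\Big|_p^2\lesssim n\|b\|^2+\sup_Ab^2 .$$

### 3.4. MISE bound for the adaptive estimators.

Substituting $dD=O\lambda\,du+dM$ in (5) gives the exact decomposition
$$\hat a_j=\langle g^*,\psi_j\rangle+\zeta_j(1),\qquad\text{where }\ g^*=KO\lambda,\quad \zeta_j(x)=\int_0^x\psi_jK\,dM. \tag{6}$$
The random function $g^*$ does not depend on the dimension, and it is close to $g$.

**Proposition 3.1.** *Under (1) and (2), $\mathbb E\|g^*-g\|^2\lesssim1/n$.*

**Theorem 3.1.** *Assume (1) and (2), and let $\kappa>1$. For $g=\lambda$ and for $g=f$, the estimator selected by (4) satisfies*
$$\mathbb E\|\hat g_{\hat m}-g\|^2\le C_g\inf_{m\in\mathcal M_n}\Big(\|g-g_m\|^2+\frac mn\Big), \tag{7}$$
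*where $C_g$ depends only on $\kappa$, $c$, $f_1$, $\bar F(1)$, $\theta$ and $\int_0^1g$. More generally, if $\hat m$ is selected with any random penalty such that $\mathrm{pen}(m)\ge\kappa mV$ for all $m\in\mathcal M_n$, then (7) holds with $\mathbb E\,\mathrm{pen}(m)+1/n$ in place of $m/n$.*

This gives Theorem 3.1 of BCG without the term in $\sqrt{\ln n}/n$. If $\mathcal M_n=\{1,\dots,n\}$ and $\|g-g_m\|=O(m^{-\alpha})$ for some $\alpha>0$, the MISE is $O(n^{-2\alpha/(2\alpha+1)})$.

**Remark 3.1.** Three points in the statement of BCG need interpretation. This remark is not used in the proofs.

(a) Their condition on the dimensions is printed as $N_n\le c/\sqrt n$. Their Section 6.4 shows that $N_n\le c\sqrt n$ is meant, and (2) covers this.

(b) Their infimum is printed over $\{1,\dots,n\}$. Theorem 3.1 gives this range when $\mathcal M_n=\{1,\dots,n\}$. When $N_n\le c\sqrt n$, the range must be read as $\mathcal M_n$. To see this, take $12g(x)=6+\sum_{l\ge1}2^{-l/4}\cos(2^{l+1}\pi x)$ on $A$, a positive bounded function with $\|g-g_m\|^2\asymp m^{-1/2}$. Every element of $S_{N_n}$ then has squared error at least of order $n^{-1/4}$, whereas the infimum over $\{1,\dots,n\}$ has order $n^{-1/3}$.

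(c) Their penalties are displayed without the indicator $\mathbb 1_{\{Z_i\in A\}}$. They regard the uncensored observations as lying in $A$ (their Section 3.1), and bound the weights by suprema over $A$ (their (27)). The last assertion of Theorem 3.1 also covers the penalties without the indicator whenever their expectation is $O(m/n)$.

Some such restriction is necessary. Suppose $T_i=0$ and $X_i\le 2\le C_i$. Without the indicator, the oldest individual alone contributes $\kappa m$ to the hazard penalty. If $1\in\mathcal M_n$, this gives $\kappa(\hat m-1)\le\|\hat g_{N_n}\|^2$, and the right side has bounded expectation by (6), (10) and (11). So $\hat m$ is bounded in probability, and the estimator is inconsistent unless $\lambda$ is a trigonometric polynomial on $A$.

## 4. Proofs

### 4.1. Proof of Lemma 3.1.

*Proof of 1).* Fix $0\le s<t\le1$. Given $\mathcal F_s$, on the event $\{X_i>s\}$, the density of $X_i$ at $u\in(s,t]$ is
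$$\mathbb 1_{\{T_i\le u\}}\frac{f(u)}{\bar F(s\vee T_i)}=\lambda(u)\,\mathbb P(T_i\le u\le X_i\mid\mathcal F_s).$$
On $\{X_i\le s\}$, individual $i$ neither dies nor is at risk in $(s,t]$. Multiply by $\mathbb 1_{\{u\le T_i+C_i\}}$, integrate over $(s,t]$ and sum over $i$. We obtain
$$\mathbb E[D(t)-D(s)\mid\mathcal F_s]=\mathbb E\Big[\int_s^tO\lambda\,du\,\Big|\,\mathcal F_s\Big].$$
This proves the claim for $\xi=\mathbb 1_B\mathbb 1_{(s,t]}$ with $B\in\mathcal F_s$. The monotone class theorem extends it to all bounded predictable processes.

*Proof of 2).* The variable $O(x)$ is binomial, with $n$ trials and success probability at least $\theta$. The inequality of Hoeffding (1963), $\mathbb P(O(x)\le\mathbb EO(x)-nt)\le e^{-2nt^2}$ for $t>0$, gives $\mathbb P(O(x)\le n\theta/2)\le e^{-n\theta^2/2}$. The claim follows from $Q(x)\le2/(n\theta)+\mathbb 1_{\{O(x)\le n\theta/2\}}$.

*Proof of 3).* The process $Y(x)=\int_0^x\xi\,dM$ is bounded, so $y=\sup_{x\in A}|Y(x)|_p$ is finite. Put $\beta=\sup_Ab$. Separating the jumps of $Y^p$ from its absolutely continuous part gives
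$$Y(x)^p=\int_0^x\big[(Y_-+\xi)^p-Y_-^p\big]dD-\int_0^xpY_-^{p-1}\xi\,O\lambda\,du .$$
We apply in turn part 1), Taylor's formula with $O\lambda\le nL$, and Hölder's inequality. Since $Y_-=Y$ outside finitely many points,
$$\begin{aligned}
\mathbb EY(x)^p&=\mathbb E\int_0^x\big[(Y+\xi)^p-Y^p-pY^{p-1}\xi\big]O\lambda\,du\\
&\le\binom p2nL\int_0^1\mathbb E\big[(|Y|+|\xi|)^{p-2}\xi^2\big]du\ \le\ \binom p2nL\,(y+\beta)^{p-2}\|b\|^2 .
\end{aligned}$$
Take the supremum over $x$. Either $y\le\beta$, or $y^2\le\binom p2 2^{p-2}Ln\|b\|^2$. $\square$

### 4.2. Proof of Proposition 3.1.

If $g=\lambda$, then $|g^*-g|=\lambda\mathbb 1_{\{O=0\}}\le LQ$, and Lemma 3.1 2) concludes.

Let $g=f=\lambda\bar F$. The quantity $|KO-G_-|$ equals $G_-\tilde Q$ when $O\ge1$ and $G_-$ when $O=0$. In both cases it is at most $Q$, so
$$|g^*-g|\le L\big(Q+|G_--\bar F|\big).$$
It remains to show that $|G(x)-\bar F(x)|_2\lesssim n^{-1/2}$ for each $x\in A$. Since $dG=-G_-\tilde Q\,dD$ and $d(1/\bar F)=(\lambda/\bar F)\,du$, the product rule gives
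$$\frac{G(x)}{\bar F(x)}-1=-\int_0^x\frac{G_-}{\bar F}\,\tilde Q\,dM+\int_0^x\frac{G_-}{\bar F}\,(1-\tilde QO)\,\lambda\,du .$$
The first integrand lies between $0$ and $Q/\bar F(1)$. By Lemma 3.1 2) and 3), the first integral has second moment $\lesssim1/n$. The same bound holds for the second integral, by Lemma 3.1 2) and
$$0\le1-\tilde QO\le(1+n\epsilon_n)Q\le(1+c\sqrt n)Q. \qquad\square$$

### 4.3. Proof of Theorem 3.1.

We work with any penalty satisfying $\mathrm{pen}(k)\ge\kappa kV$. Put
$$\chi_k^2=\sum_{j<k}\zeta_j(1)^2,\qquad \eta=\frac{\kappa-1}2,\qquad r=\sqrt{\frac{1+\eta}\kappa}<1,\qquad \Delta=\max_{k\in\mathcal M_n}\big(\chi_k^2-(1+\eta)kV\big)_+ ,$$
with $\chi_k\ge0$. By construction,
$$\chi_k\le r\sqrt{\mathrm{pen}(k)}+\sqrt\Delta\qquad\text{for all }k\in\mathcal M_n. \tag{8}$$

*Step 1: A pathwise bound on the loss.* Fix $m\in\mathcal M_n$ and set
$$d=\|\hat g_{\hat m}-\hat g_m\|,\qquad R=\|g^*-g^*_m\|+\sqrt{\mathrm{pen}(m)}+\sqrt\Delta .$$
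If $\hat m\le m$, the definition of $\hat m$ gives $d^2=\|\hat g_m\|^2-\|\hat g_{\hat m}\|^2\le\mathrm{pen}(m)$. If $\hat m>m$, it gives $\mathrm{pen}(\hat m)\le\mathrm{pen}(m)+d^2$, and then, by (6) and (8),
$$d\le\|g^*-g_m^*\|+\chi_{\hat m}\le R+rd .$$
In both cases $d\le R/(1-r)$. By (6) and (8) again, $\|\hat g_m-g^*\|\le\|g^*-g^*_m\|+\chi_m\le R$. Finally, $\|g^*-g_m^*\|\le\|g^*-g_m\|\le\|g^*-g\|+\|g-g_m\|$. The triangle inequality yields
$$\|\hat g_{\hat m}-g\|^2\lesssim\|g-g_m\|^2+\mathrm{pen}(m)+\|g^*-g\|^2+\Delta . \tag{9}$$
By Lemma 3.1 1) and 2),
$$\mathbb EV=\mathbb E\int_0^1K^2O\lambda\,du\le L\int_0^1\mathbb EQ(u)\,du\lesssim\frac1n , \tag{10}$$
so the penalty in (4) has expectation $\lesssim m/n$. In view of (9) and Proposition 3.1, both assertions of the theorem follow once we prove $\mathbb E\Delta\lesssim1/n$.

*Step 2: Integration by parts.* For each $j$,
$$\zeta_j(1)^2=\int_0^1\psi_j^2K^2\,dD+2\int_0^1\zeta_j(x-)\psi_j(x)K(x)\,dM(x).$$
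Summing over $j<k$ and using (3), we get
$$\chi_k^2\le(k+1)V+U_k,\qquad\text{where }\ U_k=2\int_0^1W_kK\,dM,\quad W_k(x)=\sum_{j<k}\psi_j(x)\zeta_j(x-). \tag{11}$$
Hence $\Delta\le V+\Delta'$, with $\Delta'=\max_{k\in\mathcal M_n}(U_k-\eta kV)_+$. By (10), it is enough to show that $\mathbb E\Delta'\lesssim1/n$. We use the following bound, proved in Section 4.4.

**Lemma 4.1.** *Under (1), $\mathbb EU_k^6\lesssim k^3/n^6$ for $1\le k\le cn$.*

*Step 3: Summation over the dimensions.* Let $a_0=\int_0^1g$. If $a_0=0$, almost surely no death occurs in $A$, so $\hat g_{\hat m}=g=0$ in $\mathbb L^2(A)$ and there is nothing to prove. Otherwise put $v=a_0^2/4>0$ and $\Omega=\{nV\ge v\}$.

For $t>0$ we have $(u-t)_+\le u^6/t^5$. Lemma 4.1 therefore gives
$$\mathbb E(\Delta'\mathbb 1_\Omega)\le\sum_{k\in\mathcal M_n}\frac{\mathbb EU_k^6}{(\eta vk/n)^5}\lesssim\frac1n\sum_{k\ge1}\frac1{k^2}\lesssim\frac1n .$$

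By the Cauchy–Schwarz inequality, $\hat a_0^2=(\int_0^1K\,dD)^2\le nV$, so $\hat a_0<a_0/2$ on $\Omega^c$. By (6), $\hat a_0-a_0=\langle g^*-g,1\rangle+\zeta_0(1)$. This has second moment $\lesssim1/n$, by Proposition 3.1 and Lemma 3.1 2) and 3). Chebyshev's inequality gives $\mathbb P(\Omega^c)\lesssim1/n$. By Hölder's inequality, Lemma 4.1 and (2),
$$\mathbb E(\Delta'\mathbb 1_{\Omega^c})\le\Big(\sum_{k\in\mathcal M_n}\mathbb EU_k^6\Big)^{1/6}\mathbb P(\Omega^c)^{5/6}\lesssim\frac{N_n^{2/3}}{n}\,n^{-5/6}\lesssim\frac1n .$$
Thus $\mathbb E\Delta'\lesssim1/n$, and the theorem is proved. $\square$

### 4.4. Proof of Lemma 4.1.

We apply Lemma 3.1 3) twice. For fixed $x\in A$, almost surely,
$$W_k(x)=\int_0^x\Pi_k(x,u)K(u)\,dM(u).$$
By Lemma 3.1 2), $|K(u)|_{12}\lesssim1/n$. We may thus take $p=12$ and $b(u)$ equal to a constant times $|\Pi_k(x,u)|/n$. With (3) and $k\le cn$, this gives
$$|W_k(x)|_{12}^2\lesssim\frac kn+\frac{k^2}{n^2}\lesssim\frac kn .$$
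The process $W_kK$ is bounded and predictable, by its definition in (11). By Hölder's inequality,
$$|W_k(x)K(x)|_6^2\le|W_k(x)|_{12}^2\,|K(x)|_{12}^2\lesssim\frac k{n^3}.$$
The second application, with $p=6$ and $b$ constant, gives $|U_k|_6^2\lesssim(n+1)k/n^3\lesssim k/n^2$. $\square$
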